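# Uniformly Stabile Differential Equations for the Largest-Eigenvalue CDF of a Noncentral Wishart Matrix with Identity Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under uncorrelated Rician fading, the outage probability of multiple-input multiple-output (MIMO) maximal-ratio combining (MRC) is a value of the cumulative distribution function (CDF) of the largest eigenvalue of an $s\times s$ complex noncentral Wishart matrix. This CDF is a quotient of determinants. Danufane, Ohara, Takayama, and Siriteanu showed that each entry of the numerator satisfies a *stabile* differential system, i.e., one whose other solutions do not outgrow it at infinity. That guarantee does not pass to the CDF, whose relative error can exceed that of the entries by an unbounded factor. We obtain nonasymptotic guarantees for the CDF itself, for identity covariance and any mean, with repeated and zero noncentrality eigenvalues allowed. For complex matrices, we derive a cascade of $s$ linear systems of dimension $s+2$ that outputs the CDF and its density. We prove that, as the threshold increases, it amplifies relative errors, measured logarithmically, by at most $2s^2-2s+1$. This bound does not depend on the threshold, the noncentrality, or the degrees of freedom. For real and complex matrices, we also derive a linear system of dimension $3^s$ with amplification factor $1$. For $s\ge2$ and large noncentrality, the latter system needs no computed initial condition.

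## I. Introduction

### A. Background and Model

MIMO MRC uses only the strongest singular mode of the channel matrix. Under Rician fading, its outage probability is therefore governed by the largest eigenvalue of a complex noncentral Wishart matrix [1], [2]. Outage probabilities of practical interest are small, so they must be computed with small *relative* error.

The holonomic gradient method (HGM) evaluates such a function by numerically solving linear ordinary differential equations (LODEs) that it satisfies [3]. Its accuracy depends on how the equations propagate initial, truncation, and rounding errors.

### B. Previous Work and Its Limitations

Kang and Alouini [2] wrote the CDF as a determinant of integrals divided by the Vandermonde determinant of the noncentrality eigenvalues. Jin *et al.* [4] extended the formula to means of any rank.

The closest work to ours is that of Danufane *et al.* [1]. Their main result [1, Thms. 4, 5] is a 3-dimensional LODE system for each determinant entry, which is stabile as the threshold tends to infinity with the other parameters fixed. This gives no bound at a finite threshold and does not control cancellation in the determinant. For large noncentrality, [1] uses arbitrary precision for the determinant and numerical integration for the initial conditions. Even for moderate noncentrality, the two methods compared in [1, Table IV] return about $10^{-44}$ and $4\times10^{-30}$ for the same lower-tail probability.

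Vidunas and Takemura [5] showed that the density satisfies a holonomic system of rank at most $3^s-1$ in the complex case. Their theorems do not concern error propagation. Takayama, Yaguchi, and Zhang [6] compared solvers for unstable HGM problems, including that of [1], and proposed a defusing method that they classify as heuristic. For real matrices, Takayama *et al.* [7] applied HGM to an Euler-characteristic approximation in the $2\times2$ case. We know of no earlier differential system for this CDF, for general $s$, with an error bound that is uniform in the noncentrality.

### C. Alternative Approach Based on Positivity

We choose unknowns whose later values are sums of positive terms in their earlier values. Several known ideas enter the construction.

- Our cascade is a chain of Wronskians of the kind introduced by Crum [8]. Related flows of minors occur in O'Connell's work on the Toda lattice [9].
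- Its analysis uses the pivots of Neville elimination [10] and the total nonnegativity of bidiagonal flows [11]. The principle that such pivots determine minors to high relative accuracy underlies Koev's algorithms [12].
- Our linear system is a noncentral counterpart of the differential recurrences for Selberg-type integrals in [13], [14]. It uses the radial equation for the Dunkl kernel, as in de Jeu [15]. Its unknowns are indexed by faces, as in the HGM for orthant probabilities [16].

### D. Contribution: Uniform Error Bounds for the CDF Itself

All results assume identity covariance and integration toward larger thresholds.

1. We show that the passage from the stabile systems of [1] to the CDF amplifies errors without bound (Proposition 1).
2. For complex matrices, we derive a cascade for the CDF with $s(s+2)$ unknowns, as many as [1] needs for all determinant entries together. It requires no determinant evaluation and is regular at repeated and zero eigenvalues (Theorem 2). **Our main result is that it amplifies relative errors by at most $2s^2-2s+1$, uniformly in all other parameters** (Theorem 3).
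3. For real and complex matrices, we lower the factor to $1$, at the cost of up to $3^s$ unknowns. A rank-one mean needs only $3s$ (Theorems 4 and 5, Remark 3).
4. For $s\ge2$ and large noncentrality, we show that this system can be started from the all-ones vector. For fixed matrix size and absolute tolerance, the required integration interval, in the square root of the threshold, has length logarithmic in the noncentrality (Theorem 6, Corollary 1).

### E. Notation

- $i=1:s$ means $i=1,\dots,s$, and $(t)_p=t(t+1)\cdots(t+p-1)$.
- Inequalities between vectors or matrices hold entrywise.
- $\|\cdot\|_{\rm F}$ is the Frobenius norm. $\|\cdot\|$ is the maximum norm or the matrix norm it induces.
- $\operatorname{Wr}[f_1,\dots,f_k]=\det[f_j^{(i-1)}]_{i,j=1}^k$ is the Wronskian.
- A square matrix is *Metzler* if its off-diagonal entries are nonnegative.

### F. Paper Organization

Section II fixes the model. Section III examines the determinantal formula and defines uniformly stabile systems. Sections IV and V present the cascade and the linear system. Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

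## II. Matrix Model and MRC Outage Probability

Let $t\ge s\ge1$ and $m=t-s$. Let $\mathbf X=\mathbf X_{\rm d}+\mathbf G$ be a $t\times s$ real ($\beta=1$) or complex ($\beta=2$) matrix. Here $\mathbf X_{\rm d}$ is deterministic and $\mathbf G$ has density $\pi^{-\beta st/2}\exp(-\|\mathbf G\|_{\rm F}^2)$.

The noncentrality eigenvalues $\lambda_1,\dots,\lambda_s\ge0$ are the eigenvalues of $\mathbf X_{\rm d}^{\sf H}\mathbf X_{\rm d}$, in any order, and $\lambda_{\max}$ is the largest. With $\phi_s$ the largest eigenvalue of $\mathbf X^{\sf H}\mathbf X$, put
$$F(x)=\Pr(\phi_s\le x).\tag{1}$$

For an uncorrelated Rician channel $\mathbf H$ with factor $K$, take $\beta=2$ and let $\mathbf X$ be $\sqrt{K+1}\,\mathbf H$ or its Hermitian transpose. The MRC outage probability is then $F((K+1)\Gamma_{\rm th}/\Gamma_{\rm b})$, where $\Gamma_{\rm th}$ and $\Gamma_{\rm b}$ are the threshold and transmit signal-to-noise ratios [1, Eq. (7)].

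## III. The Determinantal CDF and Its Error Amplification

### A. Limitation of Entrywise Evaluation

Define
$$H_n^k(x,\lambda)=\int_0^x y^ke^{-y}\,{}_0F_1(;n;\lambda y)\,dy.\tag{2}$$

**Theorem 1 (Kang and Alouini [2]).** *For $\beta=2$ and distinct positive $\lambda_j$,*
$$F(x)=\frac{e^{-(\lambda_1+\cdots+\lambda_s)}}{(m!)^s\prod_{i<j}(\lambda_i-\lambda_j)}\det\big[H_{m+1}^{t-i}(x,\lambda_j)\big]_{i,j=1}^s.\tag{3}$$

**Proposition 1.** *Let $\beta=2$, $s\ge2$, and $0<\lambda_1<\dots<\lambda_s$. Solve the systems of [1, Thm. 4] exactly from $x_0>0$ and evaluate (3) exactly. Suppose that the only error is a factor $1+\delta$ in the initial value $H_{m+1}^{t-1}(x_0,\lambda_1)$. Then the relative error in $F(x)$ is*
$$|\delta|\,\frac{e^{-\lambda_1}H_{m+1}^{t-1}(x_0,\lambda_1)\,\widehat F(x)}{m!\,F(x)\prod_{j\ge2}(\lambda_j-\lambda_1)},\tag{4}$$
*where $\widehat F$ is the CDF for size $(t-1)\times(s-1)$ and eigenvalues $\lambda_2,\dots,\lambda_s$. The factor multiplying $|\delta|$ tends to infinity as $\lambda_1\to\lambda_2$.*

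*Proof:* The unknown $H_n^k$ does not occur on the right-hand side of that system. Hence entry $(1,1)$ is shifted by the constant $\delta H_{m+1}^{t-1}(x_0,\lambda_1)$. Its cofactor is the determinant in (3) for $\widehat F$, which gives (4). The limit follows from $F\le1$ and $\widehat F(x)>0$. ∎

### B. Uniformly Stabile Systems

For positive vectors, we measure componentwise relative error by
$$\operatorname{dist}(\mathbf u,\mathbf v)=\max_i|\log(u_i/v_i)|.\tag{5}$$

**Definition 1.** A differential system on $x>0$ is *$L$-stabile* if positive data at any $x_0>0$ determine a unique positive solution on $[x_0,\infty)$, and any two such solutions satisfy
$$\operatorname{dist}(\mathbf u(x),\mathbf v(x))\le L\operatorname{dist}(\mathbf u(x_0),\mathbf v(x_0)),\qquad x\ge x_0.$$

If the system is linear, every real solution is a difference of two positive ones, so none outgrows a given positive solution. An $L$-stabile LODE system is therefore stabile in the sense of [1] for each positive solution. The next two lemmas are standard.

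**Lemma 1.** *If $\mathbf A(x)$ is continuous and Metzler, then $\mathbf u'=\mathbf A\mathbf u$ preserves positivity and inequalities between solutions as $x$ increases. It is $1$-stabile.*

*Proof:* On a compact interval choose $\mu$ with $\mathbf A+\mu\mathbf I\ge0$. The Picard series shows that the propagator is at least $e^{-\mu(x-x_0)}\mathbf I$. In particular, $e^{-\delta}\mathbf u\le\mathbf v\le e^{\delta}\mathbf u$ persists. ∎

**Lemma 2.** *Let $\mathbf u$ be a positive solution of an $L$-stabile system. Suppose that a numerical method produces positive vectors $\mathbf u_j$ at $x_0<\dots<x_N$. Let $e_0=\operatorname{dist}(\mathbf u_0,\mathbf u(x_0))$. For $j\ge1$, let $e_j$ be the distance at $x_j$ between $\mathbf u_j$ and the exact solution through $(x_{j-1},\mathbf u_{j-1})$. Then*
$$\operatorname{dist}(\mathbf u_N,\mathbf u(x_N))\le L(e_0+\cdots+e_N).\tag{6}$$

*Proof:* Follow $\mathbf u$ and the exact solutions through the points $(x_j,\mathbf u_j)$ up to $x_N$. Consecutive ones are within $Le_j$ of each other there. Add these distances. ∎

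The local errors $e_j$ include both truncation and rounding.

**Remark 1.** Put $v_0={}_0F_1(;n;\lambda x)$ and $v_1={}_0F_1(;n+1;\lambda x)$. Then $(H_n^k)'=x^ke^{-x}v_0$, $v_0'=\lambda v_1/n$, and $v_1'=n(v_0-v_1)/x$. This system is Metzler, so each entry of (3) has a $1$-stabile system. The difficulty lies in the determinant.

**Objective.** *Find $L$-stabile systems that have $F$ as a component, up to a constant factor, with $L$ independent of $t$ and $\lambda_1,\dots,\lambda_s$.*

## IV. CDF Evaluation Using a Uniformly Stabile Cascade

In this section $\beta=2$.

### A. Differential Equations for Normalized Wronskians

Let $u_j(x,\lambda)=e^{-x-\lambda}x^j\,{}_0F_1(;j+1;\lambda x)/j!$, and define
$$f_1=\frac{u_{m+1}}{x},\qquad f_0=u_m,\qquad f_{a-1}(x,\lambda)=\int_0^xf_a(y,\lambda)\,dy\quad(a\le0).\tag{7}$$
For $a=-s:1$ and $k=1:s$, put
$$\tau_{a,k}(x)=\frac{\operatorname{Wr}[f_a(\cdot,\lambda_1),\dots,f_a(\cdot,\lambda_k)](x)}{\prod_{1\le i<j\le k}(\lambda_j-\lambda_i)},\qquad \tau_{a,0}=1.\tag{8}$$
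The numerator is entire and alternating in the $\lambda_j$. Hence the quotient is entire in them and is defined also when they coincide. For $a\le0$, write
$$q_{a,k}=\frac{\tau_{a,k-1}\,\tau_{a+1,k}}{\tau_{a,k}\,\tau_{a+1,k-1}}.$$

**Theorem 2.** *Let $\beta=2$ and $\lambda_1,\dots,\lambda_s\ge0$. The functions $\tau_{a,k}$ are positive on $x>0$ and satisfy, for $k=1:s$,*
$$\begin{aligned}
(\log\tau_{a,k})'&=(\log\tau_{a+1,k-1})'+q_{a,k},\qquad a=-s:-1,\\
(\log\tau_{0,k})'&=(\log\tau_{1,k-1})'+\frac mx-1+\lambda_kq_{0,k},\\
(\log\tau_{1,k})'&=(\log\tau_{0,k-1})'-\frac kx-1+\frac1{x\,q_{0,k}}.
\end{aligned}\tag{9}$$
*The CDF and its density are*
$$F=\Big(\prod_{j=0}^{s-1}j!\Big)\tau_{-s,s},\qquad F'=F\sum_{k=1}^sq_{-k,k}.\tag{10}$$
*As $(1+\lambda_{\max})x\to0$,*
$$\tau_{a,k}(x)=\frac{e^{-(\lambda_1+\cdots+\lambda_k)}\,x^{k(m+\max(-a,0))}}{\prod_{j=0}^{k-1}(m+|a|+j)!}\Big[1+O\big((1+\lambda_{\max})x\big)\Big],\tag{11}$$
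*with an implied constant that depends only on $s$ and $t$.*

*Proof:* See Appendix I-B. ∎

**Remark 2.** Multiply each equation in (9) by the unknown on its left. Given a positive level $k-1$, level $k$ is then a homogeneous Metzler LODE system for $(\tau_{-s,k},\dots,\tau_{1,k})$. Thus (9), which is nonlinear as a whole, is a cascade of $s$ linear systems of dimension $s+2$. By Lemma 1 and induction on $k$, any positive data at $x_0$ give a unique positive solution on $[x_0,\infty)$. Evaluating all derivatives, in the order $k=1:s$, takes $O(s^2)$ operations.

### B. The Cascade Is Uniformly Stabile

Lemma 1 controls each level only when the previous level is exact. Errors in the coefficients could conceivably compound from level to level or grow with $x$. Our main theorem bounds their total effect.

**Theorem 3.** *Let $t\ge s\ge1$, $\lambda_1,\dots,\lambda_s\ge0$, and $x_0>0$. Let $\tau$ and $\tilde\tau$ be any two positive solutions of (9), at distance $\delta$ at $x_0$. Put $L_k=2k^2-2k+1$. Then, for all $a$, $k$, and $x\ge x_0$,*
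$$\left|\log\frac{\tilde\tau_{a,k}(x)}{\tau_{a,k}(x)}\right|\le L_k\delta,\qquad
\left|\log\frac{\tilde\tau_{-s,s}'(x)}{\tau_{-s,s}'(x)}\right|\le L_s\delta.\tag{12}$$
*In particular, (9) is $(2s^2-2s+1)$-stabile.*

*Proof:* See Appendices I-C and I-D. ∎

No smallness of $\delta$ is assumed. An initial error $\delta$ changes $F(x)$, $F'(x)$, and the upper tail $\int_x^\infty F'$ by factors between $e^{-L_s\delta}$ and $e^{L_s\delta}$, however small these quantities are. By Lemma 2, the logarithmic error of a numerically computed CDF is at most $L_s$ times the sum of the initial and local errors. Formula (11) supplies initial values to any prescribed relative accuracy.

## V. CDF Evaluation Using a 1-Stabile LODE System

In this section $\beta\in\{1,2\}$. As in [1], we pass to square roots: $r=\sqrt x$, $\psi_i=\sqrt{\lambda_i}$, and $\psi_*=\sqrt{\lambda_{\max}}$.

### A. A LODE System Indexed by the Faces of a Cube

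For $\varepsilon\in\{-1,0,1\}^s$, let $S=\{i:\varepsilon_i\ne0\}$ and $p=|S|$. Let $\varepsilon[i,c]$ be $\varepsilon$ with its $i$th entry replaced by $c$. Let $\sigma_i$ change the sign of the $i$th entry. Put $\nu_p=[\beta(m+p)-1]/2$.

**Theorem 4.** *Let $\beta\in\{1,2\}$ and $\lambda_1,\dots,\lambda_s\ge0$. There are positive functions $g_\varepsilon$ on $r>0$, with $g_{\mathbf 0}(r)=F(r^2)$, such that*
$$\begin{aligned}
\frac{dg_\varepsilon}{dr}={}&2\sum_{i\in S}(\varepsilon_i\psi_i-r)\,g_\varepsilon
+\sum_{i\notin S}\big(g_{\varepsilon[i,1]}+g_{\varepsilon[i,-1]}\big)
+\beta(p-1)\sum_{i\in S}g_{\varepsilon[i,0]}\\
&+\frac{\nu_p}{r}\sum_{i\in S}\big(g_{\sigma_i\varepsilon}+g_\varepsilon\big)
+\frac{\beta}{2r}\sum_{\substack{i,j\in S\\ i<j}}\big(g_{\sigma_i\sigma_j\varepsilon}-g_\varepsilon\big).
\end{aligned}\tag{13}$$
*For every $r>0$, they satisfy*
$$\left|\log\frac{g_\varepsilon(r)}{c\,(\beta/2)^p(t)_p\,r^{\beta st-p}}\right|\le sr^2+2r\sum_i\psi_i,\qquad
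c=e^{-\sum_i\lambda_i}\prod_{j=0}^{s-1}\frac{\Gamma(1+\beta j/2)}{\Gamma(1+\beta(t+j)/2)}.\tag{14}$$

*Proof:* See Appendices II-A and II-B. ∎

The dimension $3^s$ is the one suggested by [5]. What matters here is the sign pattern of (13) and the absence of denominators $\lambda_i-\lambda_j$.

**Theorem 5.** *For $\beta\in\{1,2\}$, all $t\ge s\ge1$, and all $\lambda_i\ge0$, system (13) is $1$-stabile. If a solution $\tilde{\mathbf g}$ satisfies $|\tilde g_\varepsilon-g_\varepsilon|\le\eta g_\varepsilon$ for all $\varepsilon$ at some $r_0>0$, then it does so for all $r\ge r_0$.*

*Proof:* The off-diagonal coefficients are $0$, $1$, $\beta(p-1)$, $\nu_p/r$, and $\beta/(2r)$. The last three occur only when $p\ge1$, and are then nonnegative. Apply Lemma 1. ∎

No system can have $L<1$, as is seen at $x=x_0$. The density inherits the same bound, because $2rF'(r^2)$ is the sum of the $g_\varepsilon$ with $p=1$.

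**Remark 3.** The construction in Appendix II shows that $g_{\sigma\varepsilon}=g_\varepsilon$ for every signed permutation $\sigma$ that fixes $(\psi_1,\dots,\psi_s)$. Identifying these components keeps the system Metzler. Suppose that $0$ has multiplicity $n_0$ among the $\lambda_i$, and the distinct positive values have multiplicities $n_1,\dots,n_d$. The dimension then drops to $(n_0+1)\prod_{j=1}^d\binom{n_j+2}{2}$. For a rank-one mean, this is $3s$.

### B. Evaluation Without a Computed Initial Condition

The coefficient $\beta(p-1)$ vanishes at $p=1$. Hence the equations with $\varepsilon\ne\mathbf0$ form a closed system, which we call the *density system*. For $0<\eta\le1/2$, define
$$C=\beta s(s+1),\quad M=4s\psi_*+C,\quad J=e^2(2s+2)!\,M^{2s+2},\quad \gamma=4C+\log(J/\eta).\tag{15}$$

**Theorem 6.** *Let $\beta\in\{1,2\}$ and $s\ge2$. Suppose that*
$$t+1\le r_0<\psi_*,\qquad |r_0+1-\psi_i|\ge1+\gamma/2\quad(i=1:s).\tag{16}$$
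*Let $\tilde{\mathbf g}$ solve the density system with $\tilde g_\varepsilon(r_0)=1$ for all $\varepsilon\ne\mathbf0$. Then there is a constant $\alpha>0$ such that*
$$\left|\frac{\tilde g_\varepsilon(r)}{\alpha\,g_\varepsilon(r)}-1\right|\le\eta\qquad\text{for all }\varepsilon\ne\mathbf0\text{ and }r\ge r_0+2.$$

*Proof:* See Appendix II-C. ∎

Normalization removes the unknown constant $\alpha$.

**Corollary 1.** *Let $\beta\in\{1,2\}$ and $s\ge2$. Put $\ell=\sqrt{\beta st\log2+2\log(1/\eta)}$ and $r_\pm=\psi_*\pm\ell$, and assume $\psi_*\ge t+3+\ell+s(\gamma+2)$. Then some $r_0\in[r_--2-s(\gamma+2),\,r_--2]$ satisfies (16). For any such $r_0$, let $\tilde f$ be the sum of the $\tilde g_\varepsilon$ with $p=1$. Then*
$$\left|\frac{\int_{r_-}^{r}\tilde f}{\int_{r_-}^{r_+}\tilde f}-F(r^2)\right|\le5\eta,\qquad r_-\le r\le r_+.$$

*Proof:* The second condition in (16) excludes $s$ open intervals of length $\gamma+2$. These cannot cover a closed interval of length $s(\gamma+2)$, so $r_0$ exists.

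By Theorem 6, the quotient is within $2\eta/(1-\eta)\le4\eta$ of the CDF of $\sqrt{\phi_s}$ conditioned on $[r_-,r_+]$. Moreover, $|\sqrt{\phi_s}-\psi_*|\le\|\mathbf G\|_{\rm F}$ and $\mathbb E\exp(\|\mathbf G\|_{\rm F}^2/2)=2^{\beta st/2}$. By Markov's inequality, the conditioning event fails with probability at most $\eta$. Conditioning therefore changes the CDF by at most $\eta$. ∎

For fixed $s$ and $t$, the interval $[r_0,r_+]$ has length $O(\log(\lambda_{\max}/\eta))$. A start near the origin requires length about $\sqrt{\lambda_{\max}}$.

## VI. Examples

These examples are hand calculations. We report no machine experiments.

### A. A Closed-Form Check

Let $\beta=s=t=2$ and $\lambda_1=\lambda_2=0$, and write $z=e^{-x}$. The solution of (9) and (11) is as follows.

| | $a=1$ | $a=0$ | $a=-1$ | $a=-2$ |
|---|---|---|---|---|
| $\tau_{a,1}$ | $z$ | $z$ | $1-z$ | $x-1+z$ |
| $\tau_{a,2}$ | $z^2/2$ | $z^2$ | $z(x-1+z)$ | $(1-z)^2-x^2z$ |

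The last entry is the classical $2\times2$ central CDF. In (13), $g_\varepsilon=g_{(p)}$ now depends only on $p$, and the system reads
$$g_{(0)}'=4g_{(1)},\qquad g_{(1)}'=(1/r-2r)g_{(1)}+2g_{(2)},\qquad g_{(2)}'=4g_{(1)}+(6/r-4r)g_{(2)}.$$
With $x=r^2$, it is solved by
$$g_{(0)}=(1-z)^2-x^2z,\qquad g_{(1)}=\tfrac r2\big[(x^2-2x+2)z-2z^2\big],\qquad g_{(2)}=x\big[(x-1)z+z^2\big].$$

### B. Bounds for the Settings of [1]

For $s=5$, Theorem 3 gives the factor $41$. For $s=10$, it gives $181$. These factors hold for every $t$, $K$, and threshold.

Next take $\beta=2$, $s=t=5$, and the eigenvalues $\{0.4,0.8,1.2,1.6,2\}\times10^8$ from [1], so that $\psi_*\approx14142$. For $\eta=10^{-10}$, we have $\gamma<436$ and $\ell<9$. Thus $r_0=\psi_*-220$ satisfies (16). The exact solution from the all-ones vector, over an interval of length less than $229$, determines the CDF on $[r_-,r_+]$ to within $5\times10^{-10}$.

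## VII. Summary and Conclusions

For identity covariance and arbitrary mean, we have replaced the asymptotic guarantee of [1] for determinant entries by uniform relative error bounds for the CDF and its density. In the complex case, $s(s+2)$ equations give an amplification factor of at most $2s^2-2s+1$. In the real and complex cases, at most $3^s$ linear equations give the factor $1$.

These results concern error propagation and the length of the integration interval. They do not bound running time, and both systems can be stiff for large noncentrality. We do not claim that $2s^2-2s+1$ is the best constant for the cascade.

## Appendix I. Proofs for Section IV

### A. An Identity for Minors

Let $\mathbf Y$ have rows $\mathbf Y_a$, $a\ge-s$, and $s$ columns. For a set $I$ of $k\le s$ row indices, let $[I]$ be the minor on these rows, in increasing order, and on the first $k$ columns. We call it a *flag minor* of order $k$. The consecutive flag minors are $D_{a,k}=[a,\dots,a+k-1]$, and we set $D_{a,0}=D_{a,-1}=1$.

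Put
$$d_a=0\ \ (a<0),\qquad d_0=\frac mx-1,\qquad d_1=-\frac1x-1,\qquad d_{a+2}=d_a-\frac1x\ \ (a\ge0).$$
Call $\mathbf Y(x)$ *admissible* if
$$\mathbf Y_a'=d_a\mathbf Y_a+\mathbf Y_{a+1}\quad(a\ge-s),\qquad \mathbf Y_{a+2}=x^{-1}\mathbf Y_a\mathbf B\quad(a\ge0),\tag{17}$$
for a constant upper triangular $\mathbf B$ with diagonal $\lambda_1,\dots,\lambda_s$. Write $\Lambda_k=\lambda_1\cdots\lambda_k$.

**Lemma 3.** *Let all $\lambda_j>0$, and let $\mathbf Y$ be admissible. Then the functions*
$$\tau_{a,k}=D_{a,k}\quad(a\le0),\qquad \tau_{1,k}=D_{1,k}/\Lambda_k\tag{18}$$
*satisfy (9) with denominators cleared.*

*Proof:* We first show that
$$D_{a,k}'D_{a+1,k-1}-D_{a,k}D_{a+1,k-1}'=d_aD_{a,k}D_{a+1,k-1}+D_{a,k-1}D_{a+1,k}.\tag{19}$$
For $k=1$, this is the first equation in (17). For $k\ge2$, let $I=\{a+1,\dots,a+k-2\}$, $j=a+k-1$, and $l=a+k$. Differentiating row by row gives
$$\begin{aligned}
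D_{a,k}'&=(d_a+\cdots+d_j)D_{a,k}+[a,I,l],\\
D_{a+1,k-1}'&=(d_{a+1}+\cdots+d_j)D_{a+1,k-1}+[I,l].
\end{aligned}$$
Now (19) follows from the three-term Plücker relation
$$[a,I,l]\,[I,j]-[a,I,j]\,[I,l]=[a,I]\,[I,j,l].$$

For $a<0$, (19) is the first line of (9). For $a=0$, division by $\Lambda_{k-1}$ gives the second line. Finally, (17) implies $D_{2,k}=\Lambda_kx^{-k}\tau_{0,k}$. So for $a=1$, division by $\Lambda_k\Lambda_{k-1}x^{1-k}$ gives
$$\tau_{1,k}'\tau_{0,k-1}-\tau_{1,k}\tau_{0,k-1}'=-\Big(1+\frac kx\Big)\tau_{1,k}\tau_{0,k-1}+\frac1x\,\tau_{1,k-1}\tau_{0,k},$$
which is the third line. ∎

### B. Proof of Theorem 2

*1) The equations.* First let the $\lambda_j$ be positive and distinct. The power series of $u_j$ gives
$$u_m'=\Big(\frac mx-1\Big)u_m+\frac\lambda xu_{m+1},\qquad u_{m+1}'=u_m-u_{m+1}.$$
Put $R_a=f_a$ for $a\le0$, $R_1=\lambda f_1$, and $R_{a+2}=(\lambda/x)R_a$ for $a\ge0$. Then $R_a'=d_aR_a+R_{a+1}$ for all $a$. Hence
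$$Y_{a,j}=R_a(x,\lambda_j)\Big/\prod_{i<j}(\lambda_j-\lambda_i)$$
is admissible, with diagonal $\mathbf B$.

The derivative $R_a^{(i)}$ equals $R_{a+i}$ plus a combination of $R_a,\dots,R_{a+i-1}$ whose coefficients do not depend on $\lambda$. Thus consecutive minors are Wronskians, and (18) agrees with (8). Lemma 3 gives (9) with denominators cleared. By continuity, these identities hold for all $\lambda_j\ge0$.

*2) Behavior at zero.* Fix $a$ and put $n=m+\max(-a,0)$. Termwise integration in (7) gives $e^\lambda f_a=x^nG_0(x,\lambda x)$, where $G_0$ is entire and
$$G_0(0,z)=\sum_{j\ge0}c_jz^j,\qquad c_j=\frac1{j!\,(m+|a|+j)!}.$$
Likewise $x^i\partial_x^i(e^\lambda f_a)=x^nG_i(x,\lambda x)$ with $G_i$ entire. The coefficient of $z^j$ in $G_i(0,z)$ is $c_j(n+j)(n+j-1)\cdots(n+j-i+1)$. With $z_j=\lambda_jx$, we obtain
$$e^{\lambda_1+\cdots+\lambda_k}x^{-kn}\tau_{a,k}=\frac{\det[G_{i-1}(x,z_j)]_{i,j=1}^k}{\prod_{i<j}(z_j-z_i)}.$$
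The right side is entire in $(x,z_1,\dots,z_k)$. Its value at the origin is the determinant of the above coefficients for $i,j=0:k-1$. By Vandermonde's formula, this value is $\prod_{j<k}c_j\,j!$. This proves (11).

*3) Positivity.* By (11), all $\tau_{a,k}$ are positive for small $x$. If level $k-1$ is positive on $(0,\infty)$, then level $k$ solves a Metzler system there, so it is positive by Lemma 1. Induction gives positivity, and hence (9) as stated.

*4) The CDF.* For distinct positive $\lambda_j$, reversing the rows in (3) gives
$$F(x)=\det\Big[\int_0^xy^{i-1}u_m(y,\lambda_j)\,dy\Big]\Big/\prod_{i<j}(\lambda_j-\lambda_i).$$
Row operations replace $y^{i-1}$ by $(y-x)^{i-1}$. Row $i$ then equals $(-1)^{i-1}(i-1)!\,f_{-i}$. Reversing the rows once more cancels the signs and produces the Wronskian of the $f_{-s}(\cdot,\lambda_j)$. This proves the first formula in (10), which extends to all $\lambda_j\ge0$ by continuity. The second follows by summing the first line of (9), with $a=-k$, over $k=1:s$. ∎

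### C. Flag Minors in Terms of Consecutive Minors

The next lemma is a form of Neville elimination [10]. The point we need is that the number of factors in part (a) does not depend on the row indices.

**Lemma 4.**

*(a) Given positive numbers $D_{a,k}$, for $a\ge-s$ and $k=1:s$, there is a matrix $\mathbf Y$ with these consecutive flag minors. Each of its flag minors $[I]$ of order $k$ is a nonempty finite sum of products of $L_k$ factors $D_{b,l}^{\pm1}$. The form of this sum depends only on $I$. If the $D_{a,k}^{\pm1}$ grow at most exponentially in $a$, so do the entries of $\mathbf Y$.*

*(b) Two matrices with rows $a\ge0$ and the same nonzero consecutive flag minors differ by a right factor that is upper triangular with unit diagonal.*

*Proof:* (a) Define the pivots
$$\omega_{a,l}=\frac{D_{a,l}\,D_{a+1,l-2}}{D_{a,l-1}\,D_{a+1,l-1}}.\tag{20}$$
For $l=s,s-1,\dots,1$, define a matrix $\mathbf Y^{(l)}$ with $s-l+1$ columns by
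$$Y^{(l)}_{a,1}=\omega_{a,l},\qquad Y^{(l)}_{a,j+1}=\omega_{a,l}\sum_{-s\le b<a}Y^{(l+1)}_{b,j}.$$
Set $\mathbf Y=\mathbf Y^{(1)}$. The growth assertion follows directly from these formulas.

In a flag minor of $\mathbf Y^{(l)}$, factor $\omega_{a_i,l}$ out of each row and take differences of successive rows. Expansion along the first column and multilinearity give
$$[a_1,\dots,a_k]_{\mathbf Y^{(l)}}=\prod_{i=1}^k\omega_{a_i,l}\sum_{a_i\le b_i<a_{i+1}}[b_1,\dots,b_{k-1}]_{\mathbf Y^{(l+1)}}.\tag{21}$$
By iteration, a flag minor of $\mathbf Y$ of order $k$ is a nonempty sum of products of pivots. Each product has $k-l+1$ pivots of level $l$, for $l=1:k$. By (20), a pivot has one nontrivial factor if $l=1$, three if $l=2$, and four if $l\ge3$. The total number of factors is
$$k+3(k-1)+2(k-1)(k-2)=L_k.$$

For consecutive rows, the sum has the single term $P_{a,k}=\prod_{l=1}^k\prod_{b=a}^{a+k-l}\omega_{b,l}$. Cancellation gives
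$$\frac{P_{a,k}P_{a+1,k-2}}{P_{a,k-1}P_{a+1,k-1}}=\omega_{a,k}.$$
Comparison with (20) and induction on $k$ show that $P_{a,k}=D_{a,k}$.

(b) Suppose that column operations of the stated type have made the first $k-1$ columns equal. Let $\mathbf v$ be the difference of the $k$th columns. The matrix formed by the first $k-1$ columns and $\mathbf v$ has zero determinant on any $k$ consecutive rows. Since $D_{0,k-1}\ne0$, a further column operation makes $v_0=\dots=v_{k-2}=0$. If $\mathbf v$ vanishes on rows $a,\dots,a+k-2$, the zero determinant gives $v_{a+k-1}D_{a,k-1}=0$. Induction on $a$ yields $\mathbf v=\mathbf0$. ∎

### D. Proof of Theorem 3

By Remark 2 and continuous dependence on parameters, it suffices to treat the case where all $\lambda_j>0$. We show that *every* positive solution of (9) comes from an admissible matrix.

*1) Lifting the data.* Given positive data $\tau_{a,k}(x_0)$, define $D_{a,k}$ by (18) for $a\le1$, and extend by
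$$D_{a+2,k}=\Lambda_kx_0^{-k}D_{a,k}\qquad(a\ge0).\tag{22}$$
Let $\mathbf Y^0$ be the matrix from Lemma 4(a). Its entries grow at most exponentially in $a$. By (22), the matrices
$$(\mathbf Y^0_{a+2})_{a\ge0}\qquad\text{and}\qquad\big(x_0^{-1}\mathbf Y^0_a\operatorname{diag}(\lambda_1,\dots,\lambda_s)\big)_{a\ge0}$$
have the same consecutive flag minors. Lemma 4(b) gives $\mathbf Y^0_{a+2}=x_0^{-1}\mathbf Y^0_a\mathbf B$ for $a\ge0$, with $\mathbf B$ upper triangular with diagonal $\lambda_1,\dots,\lambda_s$.

*2) The linear flow.* Define an upper triangular array $\mathbf U(x)$ by
$$U_{ab}'=d_aU_{ab}+U_{a+1,b},\qquad \mathbf U(x_0)=\mathbf I.$$
Each column solves a finite system, and $\mathbf U$ does not depend on the data. Since $d_a\le m/x_0$ on $[x_0,\infty)$, induction on $b-a$ gives
$$0\le U_{ab}(x)\le e^{m(x-x_0)/x_0}\,\frac{(x-x_0)^{b-a}}{(b-a)!}.$$
Hence each entry of $\mathbf Y(x)=\mathbf U(x)\mathbf Y^0$ converges locally uniformly, together with its derivative, and the first equation in (17) holds.

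The relation $d_{a+2}=d_a-1/x$ gives $U_{a+2,b+2}=(x_0/x)U_{ab}$ for $b\ge a\ge0$. With Step 1, this yields the second equation in (17). Thus $\mathbf Y(x)$ is admissible.

*3) Positivity.* Each finite leading block of $\mathbf U(x)$ is a limit of Euler products of nonnegative bidiagonal matrices. All its minors are therefore nonnegative, and its principal minors are positive. Apply the Cauchy–Binet formula to finite truncations and pass to the limit:
$$[I]_{\mathbf Y(x)}=\sum_{|I'|=|I|}\det\mathbf U_{I,I'}(x)\;[I']_{\mathbf Y^0}.\tag{23}$$
By Lemma 4(a), every $[I']_{\mathbf Y^0}$ is positive. Hence every $[I]_{\mathbf Y(x)}$ is positive. By Lemma 3 and uniqueness, (18) applied to $\mathbf Y(x)$ is the solution of (9) with the given data.

*4) Comparison.* Take two sets of data at distance $\delta$. By (18) and (22), corresponding numbers $D_{a,k}$ have ratios in $[e^{-\delta},e^\delta]$. By Lemma 4(a), corresponding flag minors of order $k$ at $x_0$ have ratios in $[e^{-L_k\delta},e^{L_k\delta}]$. The coefficients in (23) are nonnegative and are the same for both sets of data. So these bounds hold at every $x\ge x_0$.

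This proves the first inequality in (12). Since $d_a=0$ for $a<0$, the derivative $\tau_{-s,s}'$ is the flag minor on the rows $\{-s,\dots,-2\}\cup\{0\}$. This proves the second. ∎

## Appendix II. Proofs for Section V

### A. Known Facts on the Dunkl Kernel

Let $W$ be the group of signed permutations of $\mathbb R^s$. It acts on functions by substitution. Let $\sigma_{ij}$ exchange coordinates $i$ and $j$, and put $\bar\sigma_{ij}=\sigma_i\sigma_j\sigma_{ij}$. With $\kappa=\nu_1\ge0$, the type-B Dunkl operators and their weight are
$$T_i=\partial_i+\kappa\frac{1-\sigma_i}{y_i}+\frac\beta2\sum_{j\ne i}\Big(\frac{1-\sigma_{ij}}{y_i-y_j}+\frac{1-\bar\sigma_{ij}}{y_i+y_j}\Big),\qquad
w(\mathbf y)=\prod_i|y_i|^{2\kappa}\prod_{i<j}|y_i^2-y_j^2|^\beta.$$
We use the following published facts.

- **(F1)** [17, Props. 2.31, 2.33]. There is a real-analytic kernel $E(\mathbf y,\boldsymbol\xi)$ with $T_iE(\cdot,\boldsymbol\xi)=\xi_iE(\cdot,\boldsymbol\xi)$ and $E(\mathbf0,\boldsymbol\xi)=1$. It satisfies $E(r\mathbf y,\boldsymbol\xi)=E(\mathbf y,r\boldsymbol\xi)$, and $E(\sigma\mathbf y,\sigma\boldsymbol\xi)=E(\mathbf y,\boldsymbol\xi)$ for $\sigma\in W$.
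- **(F2)** [17, Eq. (2.1), Prop. 2.18]. The product rule holds for $T_i$ if one factor is $W$-invariant. If $f$ is smooth and $g$ is $C^1$ with compact support, then $\int(T_if)g\,w=-\int f(T_ig)\,w$.
- **(F3)** [18]. $E(\mathbf y,\boldsymbol\xi)$ is the average of $e^{\langle\mathbf z,\boldsymbol\xi\rangle}$ with respect to a probability measure on the convex hull of $W\mathbf y$.
- **(F4)** [19, Sec. 4]. Let $\mathbf D_{\mathbf y}$ be the $t\times s$ matrix with diagonal $\mathbf y$ and zeros elsewhere. The average of $\exp\operatorname{Re}\operatorname{tr}(\mathbf D_{\boldsymbol\xi}^{\sf H}\mathbf U\mathbf D_{\mathbf y}\mathbf V)$ over Haar orthogonal ($\beta=1$) or unitary ($\beta=2$) matrices $\mathbf U,\mathbf V$ equals $|W|^{-1}\sum_{\sigma\in W}E(\sigma\mathbf y,\boldsymbol\xi)$.

The Jacobian of the singular value decomposition is proportional to $w$ [20, Ch. 3], and $w$ is homogeneous of degree $\beta st-s$. Put $\boldsymbol\psi=(\psi_1,\dots,\psi_s)$, $\Omega=[-1,1]^s$, and $Z=\int_{\mathbb R^s}e^{-\sum y_i^2}w\,d\mathbf y$. Then (F4) and rescaling give
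$$F(r^2)=Z^{-1}e^{-\sum\lambda_i}\,r^{\beta st}\int_\Omega Q_r\,w\,d\mathbf y,\qquad Q_r(\mathbf y)=e^{-r^2\sum y_i^2}E(r\mathbf y,2\boldsymbol\psi).\tag{24}$$
Selberg's integral and its Laguerre limit [20, Ch. 4] give $Z^{-1}e^{-\sum\lambda_i}\int_\Omega w=c$, with $c$ as in (14).

By (F1) and (F2),
$$T_iQ_r=(2r\psi_i-2r^2y_i)Q_r.\tag{25}$$
Since $Q_r$ is a function of $r\mathbf y$, we have $r\partial_rQ_r=\sum_iy_i\partial_iQ_r$. The definition of $T_i$ turns this into
$$r\partial_rQ_r=\sum_iy_iT_iQ_r+\kappa\sum_i(\sigma_i-1)Q_r+\frac\beta2\sum_{i<j}(\sigma_{ij}+\bar\sigma_{ij}-2)Q_r.\tag{26}$$

### B. Proof of Theorem 4

*1) Functions attached to faces.* Introduce a parameter $b>0$, and put $b_p=b+\beta p/2$. In the interior of $\Omega$, define
$$\chi_\varepsilon(\mathbf y)=b_0\cdots b_{p-1}\prod_{j=1}^s(1-y_j^2)^b\prod_{j\in S}\frac1{1-\varepsilon_jy_j},$$
and set $\chi_\varepsilon=0$ elsewhere. For every reflection $\sigma\in W$, we have $\sigma\chi_\varepsilon=\chi_{\sigma\varepsilon}$. Assume for now that $b>2$, so that $\chi_\varepsilon$ is $C^1$. We claim that
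$$(1-\varepsilon_iy_i)\chi_\varepsilon=b_{p-1}\chi_{\varepsilon[i,0]}\quad(i\in S),\qquad
T_i\chi_\varepsilon=\chi_{\varepsilon[i,-1]}-\chi_{\varepsilon[i,1]}\quad(i\notin S).\tag{27}$$

The first identity is immediate. For the second, put $v_a(y)=1/(1-ay)$ for $a=\pm1$. The ordinary derivative contributes $b[v_{-1}(y_i)-v_1(y_i)]\chi_\varepsilon$. The reflection $\sigma_i$ fixes $\chi_\varepsilon$, as do $\sigma_{ij}$ and $\bar\sigma_{ij}$ for $j\notin S$. For $j\in S$ and $a=\varepsilon_j$,
$$\frac{v_a(y_j)-v_a(y_i)}{y_i-y_j}+\frac{v_a(y_j)-v_a(-y_i)}{y_i+y_j}=v_a(y_j)\,[v_{-1}(y_i)-v_1(y_i)].$$
The total is $b_p[v_{-1}(y_i)-v_1(y_i)]\chi_\varepsilon$, which proves (27).

Next, the definition of $T_i$ gives
$$T_i(y_if)=y_iT_if+f+2\kappa\sigma_if+\frac\beta2\sum_{j\ne i}(\sigma_{ij}+\bar\sigma_{ij})f.$$
For $i\notin S$, (27) gives $y_iT_i\chi_\varepsilon=2b_p\chi_\varepsilon-\chi_{\varepsilon[i,1]}-\chi_{\varepsilon[i,-1]}$. Since $2b_p+1+2\kappa+\beta(s-p-1)=2b+\beta t$, it follows that
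$$-T_i(y_i\chi_\varepsilon)=\chi_{\varepsilon[i,1]}+\chi_{\varepsilon[i,-1]}-(2b+\beta t)\chi_\varepsilon-\frac\beta2\sum_{j\in S}\big(\chi_{\sigma_{ij}\varepsilon}+\chi_{\bar\sigma_{ij}\varepsilon}\big).\tag{28}$$

*2) A closed system.* Put $h_\varepsilon(r)=\int\chi_\varepsilon Q_r\,w\,d\mathbf y$, and integrate (26) against $\chi_\varepsilon w$. There are three kinds of terms.

For $i\in S$, (25) gives
$$y_iT_iQ_r=(2r\varepsilon_i\psi_i-2r^2)Q_r+(1-\varepsilon_iy_i)\big(2r^2Q_r-\varepsilon_iT_iQ_r\big).$$
By (27) and (F2), this term contributes
$$(2r\varepsilon_i\psi_i-2r^2)h_\varepsilon+2r^2b_{p-1}h_{\varepsilon[i,0]}+b_{p-1}(h_{\sigma_i\varepsilon}-h_\varepsilon).$$

For $i\notin S$, (F2) shows that $y_iT_iQ_r$ contributes the right side of (28), with $h$ in place of $\chi$.

For $i,j\in S$, we have $\{\sigma_{ij}\varepsilon,\bar\sigma_{ij}\varepsilon\}=\{\varepsilon,\sigma_i\sigma_j\varepsilon\}$. So the reflection terms in (26) contribute
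$$\kappa\sum_{i\in S}(h_{\sigma_i\varepsilon}-h_\varepsilon)+\frac\beta2\sum_{\substack{i,j\in S\\i<j}}(h_{\sigma_i\sigma_j\varepsilon}-h_\varepsilon)+\frac\beta2\sum_{i\notin S,\ j\in S}(h_{\sigma_{ij}\varepsilon}+h_{\bar\sigma_{ij}\varepsilon}-2h_\varepsilon).$$

On adding the three contributions, the terms $h_{\sigma_{ij}\varepsilon}$ and $h_{\bar\sigma_{ij}\varepsilon}$ with $i\notin S$ and $j\in S$ cancel. This leaves
$$\begin{aligned}
rh_\varepsilon'={}&\Big[2r\sum_{i\in S}(\varepsilon_i\psi_i-r)-(s-p)\big(2b+\beta(t+p)\big)\Big]h_\varepsilon+\sum_{i\notin S}\big(h_{\varepsilon[i,1]}+h_{\varepsilon[i,-1]}\big)\\
&+2r^2b_{p-1}\sum_{i\in S}h_{\varepsilon[i,0]}+(\kappa+b_{p-1})\sum_{i\in S}(h_{\sigma_i\varepsilon}-h_\varepsilon)+\frac\beta2\sum_{\substack{i,j\in S\\i<j}}(h_{\sigma_i\sigma_j\varepsilon}-h_\varepsilon).
\end{aligned}\tag{29}$$
The integrals $h_\varepsilon$ and $h_\varepsilon'$ are holomorphic in $b$ for $\operatorname{Re}b>0$. Hence (29) holds for all $b>0$.

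*3) The limit $b\to0$.* Since $Q_0=1$, the number $h_\varepsilon(0)$ is the mass of the positive measure $\chi_\varepsilon w\,d\mathbf y$. By symmetry, it depends on $\varepsilon$ only through $p$. Setting $r=0$ in (29) gives
$$h_\varepsilon(0)=h_{\mathbf0}(0)\prod_{j=0}^{p-1}\Big(b+\frac{\beta(t+j)}2\Big)\ \longrightarrow\ (\beta/2)^p(t)_p\int_\Omega w\qquad(b\to0).\tag{30}$$
Because $\Omega$ is compact, there is a sequence $b\to0$ along which all these measures converge weakly. The limits $\mu_\varepsilon$ are positive measures with the nonzero masses in (30). They are permuted by $W$, and $d\mu_{\mathbf0}=w\,d\mathbf y$ on $\Omega$. Both $Q_r$ and $\partial_rQ_r$ are continuous, so the functions $\int Q_r\,d\mu_\varepsilon$ satisfy (29) with $b=0$.

*4) Rescaling.* Define
$$g_\varepsilon(r)=Z^{-1}e^{-\sum\lambda_i}\,r^{\beta st-p}\int Q_r\,d\mu_\varepsilon.$$
By (24), $g_{\mathbf0}(r)=F(r^2)$. At $b=0$, we have
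$$2b_{p-1}=\beta(p-1),\qquad \kappa+b_{p-1}=\nu_p,\qquad \beta st-p-\beta(s-p)(t+p)=2p\nu_p.$$
These identities turn (29) into (13). By (F3), $Q_r>0$ and $|\log Q_r|\le sr^2+2r\sum\psi_i$ on $\Omega$. Together with (30), this proves positivity and (14). The invariance used in Remark 3 follows from (F1). ∎

### C. Proof of Theorem 6

Write the density system as $\mathbf g'=(\mathbf V+\mathbf N)\mathbf g$, where $\mathbf V$ is diagonal with entries $V_\varepsilon=2\sum_{i\in S}(\varepsilon_i\psi_i-r)$. The matrix $\mathbf N$ is Metzler. For $r\ge t$, its absolute row sums are at most
$$2(s-p)+\beta p(p-1)+\frac{2p\nu_p+\beta p(p-1)/2}{r}\le2(s-p)+\beta p\big(p+\tfrac12\big)\le C.$$
The last step uses convexity in $p\in[0,s]$. Consequently $\|\mathbf V+\mathbf N\|\le M$ on $[t,\psi_*]$. Note also that (16) forces $r_0+2<\psi_*$.

*1) The components of $\mathbf g$ are comparable.* Join two nonzero indices if one is obtained from the other by setting a single nonzero entry to zero. The corresponding entries of $\mathbf N$ are at least $1$, in both directions. Every index is within $s-1$ steps of one with $p=1$. Since $s\ge2$, any two indices with $p=1$ are within four steps of each other. Thus the graph has diameter at most $2s+2$.

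Let $\mathbf A$ be its adjacency matrix, so that $\mathbf V+\mathbf N+M\mathbf I\ge\mathbf A$ on $[t,\psi_*]$. The propagator over a subinterval of length $1/M$ is then at least $e^{-1}\exp(\mathbf A/M)$. All its entries are therefore at least $e^{-1}M^{-2s-2}/(2s+2)!$, while its norm is at most $e$. Hence, for all nonzero $\varepsilon$ and $\varepsilon'$,
$$J^{-1}\le g_\varepsilon(r)/g_{\varepsilon'}(r)\le J,\qquad t+1\le r\le\psi_*.\tag{31}$$

*2) One component dominates.* Define $\varepsilon^*\ne\mathbf0$ by $\varepsilon_i^*=1$ if $\psi_i>r_0$, and $\varepsilon_i^*=0$ otherwise. On $[r_0,r_0+2]$, we have $|r-\psi_i|\ge\gamma/2$ for all $i$. Coordinate $i$ contributes $2(\psi_i-r)$, $0$, or $-2(\psi_i+r)$ to $V_\varepsilon$. Thus $V_\varepsilon-V_{\varepsilon^*}\le-\gamma$ on this interval, for every $\varepsilon\ne\varepsilon^*$.

Let $z_\varepsilon=g_\varepsilon/g_{\varepsilon^*}$ for $\varepsilon\ne\mathbf0,\varepsilon^*$, and define $\tilde{\mathbf z}$ from $\tilde{\mathbf g}$ in the same way. Write $(1,\mathbf z)$ for the vector with entry $1$ at $\varepsilon^*$ and entries $z_\varepsilon$ elsewhere. Both $\mathbf z$ and $\tilde{\mathbf z}$ are positive solutions of
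$$z_\varepsilon'=(V_\varepsilon-V_{\varepsilon^*})z_\varepsilon+[\mathbf N(1,\mathbf z)]_\varepsilon-z_\varepsilon[\mathbf N(1,\mathbf z)]_{\varepsilon^*}.\tag{32}$$
Because $\mathbf N$ is Metzler, $[\mathbf N(1,\mathbf z)]_{\varepsilon^*}\ge-C$. The upper right derivative of $\|\mathbf z\|$ is therefore at most $-(\gamma-2C)\|\mathbf z\|+C$. By (31), $\|\mathbf z(r_0)\|\le J$. So on $[r_0+1,r_0+2]$,
$$\|\mathbf z\|\le Je^{-(\gamma-2C)}+\frac C{\gamma-2C}\le\eta+\frac12\le1.$$
The same holds for $\tilde{\mathbf z}$, since $\|\tilde{\mathbf z}(r_0)\|=1$.

*3) Contraction.* By (32), the difference $\boldsymbol\Delta=\tilde{\mathbf z}-\mathbf z$ satisfies
$$\Delta_\varepsilon'=(V_\varepsilon-V_{\varepsilon^*})\Delta_\varepsilon+[\mathbf N(0,\boldsymbol\Delta)]_\varepsilon-\Delta_\varepsilon[\mathbf N(1,\tilde{\mathbf z})]_{\varepsilon^*}-z_\varepsilon[\mathbf N(0,\boldsymbol\Delta)]_{\varepsilon^*}.$$
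On $[r_0+1,r_0+2]$, each of the last three terms has modulus at most $C\|\boldsymbol\Delta\|$. Also $\|\boldsymbol\Delta(r_0+1)\|\le1$. Hence
$$\|\boldsymbol\Delta(r_0+2)\|\le e^{-(\gamma-3C)}\le\eta/J.$$
By (31), $z_\varepsilon(r_0+2)\ge1/J$. With $\alpha=\tilde g_{\varepsilon^*}(r_0+2)/g_{\varepsilon^*}(r_0+2)$, we conclude that
$$(1-\eta)\alpha\mathbf g\le\tilde{\mathbf g}\le(1+\eta)\alpha\mathbf g$$
at $r_0+2$. Lemma 1 preserves these inequalities for all larger $r$. ∎

## References

[1] F. H. Danufane, K. Ohara, N. Takayama, and C. Siriteanu, "Holonomic gradient method-based CDF evaluation for the largest eigenvalue of a complex noncentral Wishart matrix," arXiv:1707.02564.

[2] M. Kang and M.-S. Alouini, "Largest eigenvalue of complex Wishart matrices and performance analysis of MIMO MRC systems," *IEEE J. Sel. Areas Commun.*, vol. 21, pp. 418–426, 2003.

[3] H. Hashiguchi, Y. Numata, N. Takayama, and A. Takemura, "The holonomic gradient method for the distribution function of the largest root of a Wishart matrix," *J. Multivariate Anal.*, vol. 117, pp. 296–312, 2013.

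[4] S. Jin, M. R. McKay, X. Gao, and I. B. Collings, "MIMO multichannel beamforming: SER and outage using new eigenvalue distributions of complex noncentral Wishart matrices," arXiv:cs/0611007.

[5] R. Vidunas and A. Takemura, "Differential relations for the largest root distribution of complex non-central Wishart matrices," arXiv:1609.01799.

[6] N. Takayama, T. Yaguchi, and Y. Zhang, "Comparison of numerical solvers for differential equations for holonomic gradient method in statistics," arXiv:2111.10947, version of April 2026.

[7] N. Takayama, L. Jiu, S. Kuriki, and Y. Zhang, "Computation of the expected Euler characteristic for the largest eigenvalue of a real non-central Wishart matrix," arXiv:1903.10099.

[8] M. M. Crum, "Associated Sturm–Liouville systems," *Quart. J. Math.*, vol. 6, 1955.

[9] N. O'Connell, "Geometric RSK and the Toda lattice," *Illinois J. Math.*, vol. 57, 2013.

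[10] M. Gasca and J. M. Peña, "Total positivity and Neville elimination," *Linear Algebra Appl.*, vol. 165, 1992.

[11] B. Schwarz, "Totally positive differential systems," *Pacific J. Math.*, vol. 32, 1970.

[12] P. Koev, "Accurate computations with totally nonnegative matrices," *SIAM J. Matrix Anal. Appl.*, vol. 29, 2007.

[13] A. W. Davis, "On the marginal distributions of the latent roots of the multivariate beta matrix," *Ann. Math. Statist.*, vol. 43, 1972.

[14] P. J. Forrester and S. Kumar, "Recursion scheme for the largest β-Wishart–Laguerre eigenvalue and Landauer conductance in quantum transport," arXiv:1906.12074.

[15] M. F. E. de Jeu, "The Dunkl transform," *Invent. Math.*, vol. 113, 1993.

[16] T. Koyama and A. Takemura, "Calculation of orthant probabilities by the holonomic gradient method," *Japan J. Indust. Appl. Math.*, vol. 32, 2015.

[17] M. Rösler, "Dunkl operators: Theory and applications," arXiv:math/0210366.

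[18] M. Rösler, "Positivity of Dunkl's intertwining operator," *Duke Math. J.*, vol. 98, 1999.

[19] M. Rösler, "Bessel convolutions on matrix cones," *Compos. Math.*, vol. 143, 2007.

[20] P. J. Forrester, *Log-Gases and Random Matrices*. Princeton University Press, 2010.
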